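# PROJECTION METHOD WITH INERTIAL STEP FOR STRONGLY MONOTONE EQUATIONS: A THRESHOLD FOR LINEAR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the inertial step in the three-term projection method of Ibrahim, Kumam, Sun, Chaipunya and Abubakar can change its order of convergence, and how much inertia this takes. The mapping is strongly monotone, Lipschitz continuous and $C^1$ near an interior solution. Its Jacobian there satisfies a nonresonance condition and a transversality condition, the latter being automatic in the symmetric case. From the Jacobian we compute a threshold $\alpha_*\in[0,1)$ for the cap $\alpha$ on the inertial parameters. If $\alpha>\alpha_*$, an explicit admissible choice of these parameters gives R-linear convergence from every start, with uniform constants near the solution. If $\alpha<\alpha_*$, no admissible choice gives such a uniform rate. For an open set of Jacobians and suitable parameters below the threshold, every admissible choice has error $\exp(-\Theta(\sqrt k))$ from an open set of starts.

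*2020 Mathematics Subject Classification.* 65H10, 65K05, 47H05.

*Key words and phrases.* Inertial algorithm, nonlinear equations, derivative-free method, projection method, rate of convergence.

## 1. Introduction

Let $\Omega\subseteq\mathbb R^n$ be closed and convex, and let $T:\mathbb R^n\to\mathbb R^n$ be monotone. We consider the problem
$$\text{find } w\in\Omega \text{ with } T(w)=0. \tag{1}$$
Large instances are often solved by hyperplane projection, in the manner of Iusem and Svaiter [5] and Solodov and Svaiter [14]. A line search finds a hyperplane separating the current point from the solutions, and the point is projected onto it. Gao and He [3] supplied this scheme with a three-term direction. Ibrahim et al. [4] added an inertial step, used a line search of the type of Li and Li [9], and reported smaller iteration counts.

Inertial extrapolation goes back to Polyak [13] and, for monotone operators, to Alvarez and Attouch [1]. Its effect on iterations that already converge linearly is studied in [6, 10]. Complexity bounds for an inertial derivative-free method are given in [8]. Jin, Wang and Deng [7] prove a contraction estimate, up to a summable error, for an extrapolated projection method with a truncated line search. They note that this agrees with the known rates for inertial projection methods. Their contraction factor is that of the method without extrapolation. Yoon et al. [15] obtain linear convergence without inertia under strong monotonicity, with a different line search that bounds the variation of $T$. None of these results shows inertia improving the order of convergence of a projection method.

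We show that this happens in the algorithm of [4], and we determine how much inertia is needed. Our first observation is that the three-term direction always equals $-T(v_k)$, where $v_k$ is the extrapolated point. Inertia is therefore the only memory in the method.

The mechanism is as follows. Near the solution, the projection step vanishes on certain approximate cones. Without inertia, the iterates can approach such a cone geometrically, with a factor $1-\kappa$. At distance $r$ from the solution, about $\log(1/r)$ iterations then pass before the line search reduces its step. With constant inertia $\alpha$, the distance to the cone approximately obeys
$$z_{k+1}=(1-\kappa)\big((1+\alpha)z_k-\alpha z_{k-1}\big).$$
For $0<\kappa<1$, this recurrence oscillates exactly when $\alpha>(1-\sqrt\kappa)/(1+\sqrt\kappa)$. This is the critical damping value familiar from accelerated gradient methods [11, 12]. There it optimizes a linear rate, whereas here it decides whether a uniform linear rate exists.

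Under assumptions (A1)–(A3) below, we prove that the smallest $\kappa$ gives the threshold for a locally uniform linear rate (Theorems 3.6 and 3.7). The negative half covers every admissible choice of inertial parameters, even one made with knowledge of the solution. For Jacobians near certain diagonal matrices, and under explicit conditions on the parameters, the delays recur forever (Theorem 3.8). Accuracy $\varepsilon$ then costs $\Theta(\log^2(1/\varepsilon))$ iterations below the threshold, while $O(\log(1/\varepsilon))$ suffice above it.

Section 2 contains two elementary lemmas and the algorithm. The rates are proved in Section 3. Section 4 gives an example and an application to symmetric Jacobians.

## 2. Preliminaries and algorithm

We write $\|\cdot\|$ for the Euclidean norm and $P_\Omega$ for the projection onto $\Omega$, which is nonexpansive. The positive constants $c,C$ may change from line to line.

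**Definition 2.1.** The mapping $T$ is *$\mu$-strongly monotone*, with $\mu>0$, if $\langle T(w)-T(z),w-z\rangle\ge\mu\|w-z\|^2$ for all $w,z$. It is *$L$-Lipschitz* if $\|T(w)-T(z)\|\le L\|w-z\|$ for all $w,z$.

For $\alpha\in(0,1)$ put
$$t=\frac{1-\alpha}{1+\alpha},\qquad \omega=\frac{t}{1-t}=\frac{1-\alpha}{2\alpha},\qquad\text{so that}\quad 1-t^2=\frac{4\alpha}{(1+\alpha)^2}.$$
The next two lemmas treat the two sides of critical damping. The first is a discrete Sturm comparison.

**Lemma 2.2.** *Let $0<m<1-t^2$, define $\phi\in(0,\pi/2)$ by $\cos\phi=\frac{1+\alpha}{2}\sqrt{m/\alpha}$, and let $N\ge\pi/\phi$ be an integer. No positive numbers $z_0,\dots,z_N$ satisfy*
$$z_{i+1}\le m\big((1+\alpha)z_i-\alpha z_{i-1}\big),\qquad 1\le i<N. \tag{2}$$

*Proof.* For $y_i=(m\alpha)^{-i/2}z_i$, inequality (2) reads $y_{i+1}+y_{i-1}\le2y_i\cos\phi$. Multiplying by $\sin(i\pi/N)$ and summing gives
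$$(y_0+y_N)\sin\frac\pi N+2\Big(\cos\frac\pi N-\cos\phi\Big)\sum_{i=1}^{N-1}y_i\sin\frac{i\pi}N\le0 .$$
The left side is positive because $\pi/N\le\phi$. ∎

**Lemma 2.3.** *Let $v=w+\alpha'd$ with $0\le\alpha'\le\alpha$, and let $w^+=v+s$. Let $\ell$ be 1-Lipschitz for some norm $|\cdot|$ on a set containing $w,v,w^+$. If $|d|\le\omega\ell(w)$, then $\ell(v)\ge\ell(w)/(1+t)$. If also $|s|\le t^2\ell(v)$, then*
$$\ell(w^+)\ge(1-t)\ell(w),\qquad |w^+-w|\le\omega\ell(w^+).$$

*Proof.* Since $\alpha\omega=t/(1+t)$, we have $\ell(v)\ge\ell(w)-\alpha|d|\ge\ell(w)/(1+t)$, and hence $\alpha|d|\le t\ell(v)$. The remaining claims follow from $\ell(w^+)\ge(1-t^2)\ell(v)$ and $|w^+-w|\le(t+t^2)\ell(v)$. ∎

We now recall the method of [4], with zero tolerance and first index $k=1$.

**Algorithm 2.4.**

**(Step 0)** Fix $w_0,w_1\in\Omega$, $\zeta,\alpha\in(0,1)$, $\sigma>0$ and $\gamma\in(0,2)$. Set $k=1$.

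**(Step 1)** Put $d_k=w_k-w_{k-1}$. With $1/0=\infty$, select
$$0\le\alpha_k\le\bar\alpha_k:=\min\Big\{\alpha,\frac1{k^2\|d_k\|^2}\Big\}.$$

**(Step 2)** Put $v_k=w_k+\alpha_kd_k$.

**(Step 3)** Stop if $T(v_k)=0$. Otherwise take $p_1=-T(v_1)$ or, for $k\ge2$, $p_k=-T(v_k)+\beta_kp_{k-1}+\lambda_kT(v_{k-1})$, where
$$\beta_k=-\frac{\langle T(v_k),T(v_{k-1})\rangle}{\langle T(v_{k-1}),p_{k-1}\rangle},\qquad \lambda_k=\frac{\langle T(v_k),p_{k-1}\rangle}{\langle T(v_{k-1}),p_{k-1}\rangle}.$$

**(Step 4)** Put $u_k=v_k+\theta_kp_k$, where $\theta_k$ is the largest $\theta\in Z:=\{1,\zeta,\zeta^2,\dots\}$ with
$$-\langle T(v_k+\theta p_k),p_k\rangle\ge\sigma\theta\|T(v_k+\theta p_k)\|\,\|p_k\|^2 .$$

**(Step 5)** Stop if $T(u_k)=0$. Otherwise put
$$\eta_k=\frac{\langle T(u_k),v_k-u_k\rangle}{\|T(u_k)\|^2},\qquad s_k=-\gamma\eta_kT(u_k),\qquad w_{k+1}=P_\Omega(v_k+s_k).$$
Increase $k$ and return to Step 1.

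A *run* is a sequence generated with any choice of the $\alpha_k$ allowed in Step 1. The choice $\alpha_k\equiv0$ is the method without inertia. If a run stops, our upper bounds refer to the iterates it has generated.

**Lemma 2.5.** *In every run, $p_k=-T(v_k)$ for all $k$.*

*Proof.* If $p_{k-1}=-T(v_{k-1})$, then $\beta_k=\lambda_k$, and the last two terms of $p_k$ cancel. ∎

**Remark 1.** Put
$$h_\theta(v)=T(v-\theta T(v)),\qquad \psi_\theta(v)=\langle h_\theta(v),T(v)\rangle,\qquad e_\theta(v)=\frac{\gamma\theta\, h_\theta(v)}{\|h_\theta(v)\|^2}.$$
By Lemma 2.5, the test in Step 4 and the step $s_k$ become
$$\psi_\theta(v_k)\ge\sigma\theta\|h_\theta(v_k)\|\,\|T(v_k)\|^2,\qquad s_k=-\psi_{\theta_k}(v_k)\,e_{\theta_k}(v_k). \tag{3}$$
In particular,
$$\gamma\sigma\theta_k^2\|T(v_k)\|^2\le\|s_k\|\le\gamma\|T(v_k)\|. \tag{4}$$
If $T$ is $L$-Lipschitz, then $\psi_\theta\ge(1-\theta L)\|T\|^2$ and $\|h_\theta\|\le(1+\theta L)\|T\|$. So the line search is finite, and $\theta_k$ is bounded away from zero while $v_k$ stays in a bounded set.

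## 3. Convergence analysis

We make the following assumptions.

**(A1)** $T$ is $\mu$-strongly monotone and $L$-Lipschitz, and its zero $w^*$ lies in the interior of $\Omega$.

**(A2)** (Nonresonance.) $T$ is $C^1$ near $w^*$ and, with $A=T'(w^*)$, the matrix $I-\theta A$ is invertible for all $\theta\in Z$.

In the proofs we take $w^*=0$. Let $H_\theta=(I-\theta A)A$ and $q_\theta(x)=\langle H_\theta x,Ax\rangle$. Define
$$\Sigma=\{(\theta,x):\theta\in Z,\ \|x\|=1,\ q_\theta(x)=0\},\qquad \kappa(\theta,x)=\gamma\theta\,\frac{\langle\nabla q_\theta(x),H_\theta x\rangle}{\|H_\theta x\|^2}.$$
The set $\Sigma$ is compact, since $q_\theta$ is positive definite for $\theta<1/L$. Let $\kappa_*=\min_\Sigma\kappa$, with $\min\emptyset=\infty$.

**(A3)** (Transversality.) $\kappa_*>0$.

The *threshold* is
$$\alpha_*=\frac{1-\sqrt{\kappa_*}}{1+\sqrt{\kappa_*}}\quad\text{if }\kappa_*<1,\qquad \alpha_*=0\quad\text{otherwise}.$$
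Thus $\alpha>\alpha_*$ means $\kappa_*>t^2$, and $\alpha<\alpha_*$ means $\kappa_*<t^2$.

**Lemma 3.1.** *Assume (A1)–(A2), and let $A$ be symmetric with eigenvalues $a_1\le\dots\le a_n$. Then (A3) holds, and*
$$\kappa_*=2\gamma\min\{\theta(a_1+a_j)-1:\ \theta\in Z,\ \theta a_1<1<\theta a_j\}>2\gamma a_1/a_n .$$
*If $A$ has only two distinct eigenvalues, then on $\Sigma$ the value $\kappa(\theta,x)$ does not depend on $x$.*

*Proof.* Write $h=H_\theta x$ in an orthonormal eigenbasis, and put $y_i=h_i^2/\|h\|^2$. Since $\nabla q_\theta(x)=2Ah$, we have $\kappa=2\gamma\theta\sum y_ia_i$. As $H_\theta$ is invertible, the vectors $y$ arising from $(\theta,x)\in\Sigma$ fill the polytope
$$y\ge0,\qquad \sum y_i=1,\qquad \sum\frac{y_i}{1-\theta a_i}=0 .$$
Each vertex is supported on two indices with $\theta a_i<1<\theta a_j$, and $y_i:y_j=(1-\theta a_i):(\theta a_j-1)$. There $\kappa=2\gamma(\theta(a_i+a_j)-1)$. The claims follow because $\kappa$ is linear in $y$ and $\theta(a_1+a_j)-1>\theta a_1>a_1/a_n$. ∎

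**Definition 3.2.** Fix $0<\delta\le\mu(1-\sqrt\alpha)^2/(\gamma L^2)$. A run is *stable* if either
$$\gamma\alpha(1+\alpha)<(2-\gamma)(1-\alpha)^2, \tag{5}$$
or else $\alpha_1=0$ and $\alpha_{k+1}=0$ whenever $\eta_k>\delta$. In the second case $w_0$ has no effect, and we set $w_0=w_1$.

For $\gamma=1$, condition (5) says $\alpha<1/3$. This condition and the weights $\tau_k$ below come from the analysis of inertial proximal methods [1, 2].

**Lemma 3.3.** *Assume (A1). For every stable run there are numbers $E_k$ with*
$$c\,(\|w_k\|^2+\|d_k\|^2)\le E_k\le C\,(\|w_k\|^2+\|d_k\|^2),\qquad E_{k+1}\le E_k-c\|d_k\|^2, \tag{6}$$
*where $c,C$ depend only on $\alpha$ and $\gamma$. If the run is infinite, then $w_k\to0$.*

*Proof.* Put $\rho=(2-\gamma)/\gamma$ and $\rho_k=\rho+2\mu/(\gamma L^2\eta_k)$. Since $\langle T(u_k),u_k\rangle\ge\mu L^{-2}\|T(u_k)\|^2$,
$$\|w_{k+1}\|^2\le\|v_k\|^2-\rho\|s_k\|^2-2\gamma\eta_k\langle T(u_k),u_k\rangle\le\|v_k\|^2-\rho_k\|s_k\|^2. \tag{7}$$
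Let $\Delta_k=\|w_{k-1}\|^2-\|w_k\|^2$. Then $\|v_k\|^2=\|w_k\|^2-\alpha_k\Delta_k+\alpha_k(1+\alpha_k)\|d_k\|^2$, so
$$\Delta_{k+1}\ge\alpha_k\big(\Delta_k-(1+\alpha)\|d_k\|^2\big)+\rho_k\|s_k\|^2. \tag{8}$$
As $w_k\in\Omega$, we also have, for every $\epsilon\in(0,1)$,
$$\|d_{k+1}\|^2\le\|\alpha_kd_k+s_k\|^2\le\frac{\alpha\alpha_k}{\epsilon}\|d_k\|^2+\frac{\|s_k\|^2}{1-\epsilon}. \tag{9}$$

Suppose that (5) holds. Put $\rho'=\rho(1-\alpha)$ and $F_k=\rho'\|d_k\|^2-\Delta_k$. From (8) and (9) with $\epsilon=\alpha$ we get
$$F_{k+1}\le\alpha_k\big(F_k+(1+\alpha)\|d_k\|^2\big).$$
Let $\tau_k=\sum_{l\ge k}\alpha_k\cdots\alpha_l$, with $\alpha_l=0$ after a stop. Then $\tau_k=\alpha_k(1+\tau_{k+1})\le\alpha/(1-\alpha)$. The numbers
$$E_k=\|w_{k-1}\|^2+(1+\tau_k)F_k=\|w_k+\tau_kd_k\|^2+(1+\tau_k)(\rho'-\tau_k)\|d_k\|^2$$
satisfy $E_{k+1}\le E_k-(\rho'-(1+\alpha)\tau_k)\|d_k\|^2$. This gives (6), because (5) says $\rho'>\alpha(1+\alpha)/(1-\alpha)$.

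In the second case put $K=2/(1-\sqrt\alpha)$, so that $K-2=K\sqrt\alpha$. We show by induction that $\alpha_k\Delta_k\ge K\alpha_k\|d_k\|^2$. This is trivial for $k=1$. If it holds for $k$, then (8) and (9) with $\epsilon=\sqrt\alpha$ give
$$\Delta_{k+1}\ge\min\{K,(1-\sqrt\alpha)\rho_k\}\,\|d_{k+1}\|^2 .$$
If $\eta_k\le\delta$, the minimum equals $K$, and otherwise $\alpha_{k+1}=0$. This completes the induction. The last inequality also gives (6) with $E_k=\|w_{k-1}\|^2$.

In both cases an infinite run is bounded and $d_k\to0$. By (7), $s_k\to0$. Remark 1 then gives $T(v_k)\to0$, so $w_k\to0$. ∎

**Remark 2.** Working *at scale $r$* means dividing all vectors by $r>0$. This replaces $T$ by $x\mapsto T(rx)/r$ and $\sigma$ by $\sigma r$, and it leaves $\alpha_k,\theta_k,\eta_k$ unchanged. We keep the same letters for the rescaled objects. As $r\to0$, we have $h_\theta\to H_\theta$ and $\psi_\theta\to q_\theta$ in $C^1$ on bounded sets. While $v_k$ is bounded and $r$ is small, (4) and (A1) show that the projection is inactive, so
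$$d_{k+1}=\alpha_kd_k+s_k. \tag{10}$$
Moreover, for $(\theta,x)\in\Sigma$,
$$\langle\nabla\psi_\theta(z),e_\theta(z')\rangle\to\kappa(\theta,x)\qquad\text{as } z,z'\to x,\ r\to0. \tag{11}$$

The following lemma describes the iteration near a point of $\Sigma$. Put $D_k=\|d_k\|+\|s_k\|$.

**Lemma 3.4.** *Assume (A1)–(A3), and let $(\theta,x)\in\Sigma$. There are a ball $B$ centered at $x$ and constants $c,C$ such that, at all sufficiently small scales $r$, no run stops with $v_k\in B$, and every run satisfies:*

*(i) If $v_k\in B$ and $\theta_k\ne\theta$, then $\psi_\theta(v_k)\le Cr$ and $\|s_k\|\ge c$.*

*(ii) If $v_k\in B$ and $\theta_k=\theta$, then $\psi_\theta(v_k)\ge cr$ and $c\psi_\theta(v_k)\le\|s_k\|\le C\psi_\theta(v_k)$.*

*(iii) If $v_k\in B$ and $\theta_k=\theta$ for $i\le k\le J$, then $\sum_{k=i}^JD_k\le CD_i$. Moreover, $w_k$ and $v_k$ lie within $CD_i$ of $v_i$ for $i\le k\le J+1$.*

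*Proof.* We have $q_{\theta'}(x)=(1-\theta'/\theta)\|Ax\|^2$. So for small $B$ and $r$, all trial steps $\theta'>\theta$ fail the test on $B$, while $\zeta\theta$ passes it with $\psi_{\zeta\theta}\ge c$. By (A2), the norms of $T$, $h_\theta$ and $h_{\zeta\theta}$ on $B$ lie between positive constants. Now (i) and (ii) follow from (3).

By (11) and (A3), we may also assume that $\langle\nabla\psi_\theta(z),s_l\rangle\le-c\|s_l\|$ for $z\in B$ and $i\le l\le J$. Unrolling (10) gives
$$v_J-v_i=\sum_{l=i}^{J-1}c_ls_l+O(\|d_i\|)\qquad\text{with } c_l\ge1 .$$
The mean value theorem therefore yields
$$\psi_\theta(v_J)+c\sum_{l=i}^{J-1}\|s_l\|\le\psi_\theta(v_i)+C\|d_i\|.$$
With (ii), this gives $\sum_{l=i}^J\|s_l\|\le CD_i$. By (10), $(1-\alpha)\sum_{l=i}^{J+1}\|d_l\|\le\|d_i\|+\sum_{l=i}^J\|s_l\|$, and (iii) follows. ∎

**Lemma 3.5.** *Assume (A1)–(A3). Consider a sequence of index intervals $[j,J]$, each taken from some stable run, along which $E_j\to0$ and $E_{J+2}/E_j\to1$. Put $r=\|w_j\|$. Along a subsequence there is $(\theta,x)\in\Sigma$ such that, at scale $r$ and uniformly for $j\le k\le J$,*
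$$\theta_k=\theta,\qquad \eta_k\to0,\qquad w_k,\ v_k,\ w_{k+1}\to x .$$
*Along this subsequence, $J-j=O(\log(1/E_j))$.*

*Proof.* By (6), $\sum_{k=j}^{J+1}\|d_k\|^2=o(E_j)$, so $r^2$ is comparable to $E_j$. At scale $r$ the iterates are bounded, and (10) gives $D_k\to0$ uniformly on $[j,J]$.

By Remark 1 we may assume that $\theta_j=\theta$ is fixed and that $v_j\to x$, where $\|x\|=1$. Since $s_j\to0$, (3) gives $q_\theta(x)=0$. Parts (i) and (iii) of Lemma 3.4 now show inductively that $\theta_k=\theta$ and that the iterates stay within $CD_j=o(1)$ of $v_j$. Hence $\eta_k\to0$ as well.

The sums $S_i=\sum_{k=i}^JD_k$ satisfy $S_i\le C(S_i-S_{i+1})$, and we may take $C>1$. By Lemma 3.4(ii),
$$cr\le S_J\le(1-1/C)^{J-j}S_j .$$
Since $S_j\to0$, the last claim follows. ∎

Call a rule for choosing the $\alpha_k$ *uniformly linear* if there are $C>0$, $\varrho\in(0,1)$ and a neighborhood $U$ of $w^*$ such that
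$$\|w_k-w^*\|\le C\varrho^k\|w_1-w^*\|\qquad\text{whenever } w_0=w_1\in U .$$

**Theorem 3.6.** *Suppose that (A1)–(A3) hold.*

*(a) Every stable run satisfies $\|w_k-w^*\|\le Ce^{-c\sqrt k}$, with constants that may depend on the run.*

*(b) Let $\alpha>\alpha_*$. Choose $m$ with $\max\{0,1-\kappa_*\}<m<1-t^2$, and $N$ as in Lemma 2.2. Then the rule*
$$\alpha_k=\begin{cases}0&\text{if } k\equiv1\ (\mathrm{mod}\ N+1)\ \text{ or }\ \eta_{k-1}>\delta,\\ \bar\alpha_k&\text{otherwise}\end{cases} \tag{12}$$
*is uniformly linear and converges R-linearly from every starting pair.*

*(c) Let $\alpha>\alpha_*$, let (5) hold, and let $T'$ be Lipschitz near $w^*$. Suppose that for all $(\theta,x)\in\Sigma$ we have $\kappa(\theta,x)<1$ and the form $q_\theta$ has exactly one positive eigenvalue. Then the conclusion of (b) also holds for the rule $\alpha_k=\bar\alpha_k$.*

*Proof.* (a) There is $\epsilon>0$ such that $E_{j'}\le(1-\epsilon)E_j$ whenever $E_j\le\epsilon$ and $j'-j\ge\epsilon^{-1}\log(1/E_j)$. Otherwise, letting $\epsilon\to0$ would contradict Lemma 3.5.

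For an infinite run put $\Lambda_k=\log(1/E_k)$, take $k_0$ large, and let $k_{i+1}=k_i+\lceil\Lambda_{k_i}/\epsilon\rceil$. Then
$$\Lambda_{k_{i+1}}^2-\Lambda_{k_i}^2\ge2\epsilon\Lambda_{k_i}\ge c(k_{i+1}-k_i).$$
For $k_i\le k<k_{i+1}$ it follows that $k-k_0\le C\Lambda_{k_i}^2\le C\Lambda_k^2$, which proves (a).

For (b) and (c), note that the runs concerned are stable. We claim that there is $\epsilon>0$, common to all of them, such that
$$E_{j+2N+2}\le(1-\epsilon)E_j\quad\text{if } E_j\le\epsilon \text{ and } \bar\alpha_k=\alpha \text{ for } j\le k\le j+2N. \tag{13}$$
If not, Lemma 3.5 applies to a sequence of counterexamples with $J=j+2N$. We use its notation, work at scale $r$, and write $\psi=\psi_\theta$ and $\kappa=\kappa(\theta,x)$.

*Case (b).* Choose $i\in[j,j+N]$ with $i\equiv1\pmod{N+1}$. Then $v_i=w_i$. Since $\eta_k\to0$, we also have $\alpha_{i+1}=\dots=\alpha_{i+N}=\alpha$. Put $\bar\psi=\psi(v_i)>0$. By (3), (10) and induction, the points $w_k,v_k$ with $i\le k\le i+N$ lie within $O(\bar\psi)$ of $v_i$. At any such point $z$,
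$$\psi(z)=\bar\psi+\langle\nabla q_\theta(x),z-v_i\rangle+o(\bar\psi).$$
Along a subsequence, the limits $z_l=\lim\psi(w_{i+l})/\bar\psi$ and $y_l=\lim\psi(v_{i+l})/\bar\psi\ge0$ exist. By (3) and (11), they satisfy $z_0=1$ and
$$y_l=(1+\alpha)z_l-\alpha z_{l-1}\quad(1\le l\le N),\qquad z_{l+1}=(1-\kappa)y_l\le my_l\quad(0\le l<N).$$
The first relation forces $z_1,\dots,z_N>0$. This contradicts Lemma 2.2.

*Case (c).* Write $q_\theta=Y^2-X^2$, where $Y$ is linear and $X$ is the square root of a positive semidefinite form. Since $\nabla q_\theta(x)\ne0$ by (A3), we may assume $Y(x)=X(x)>0$. As $T'$ is Lipschitz, $Q=\psi-q_\theta$ is $O(r)$ in $C^1(B)$. Consider the concave function
$$f=2Y(x)(Y-X)+Q(v_j).$$
It is smooth near $x$, and $\nabla f(x)=\nabla q_\theta(x)$. Since $v_k\to x$ and $\psi(v_k)\ge cr$,
$$\psi(v_k)-f(v_k)=o(|q_\theta(v_k)|)+o(r)=o(\psi(v_k)).$$
Thus $f(v_k)>0$, and (3) gives $f(w_{k+1})=(1-\kappa+o(1))f(v_k)$. Because $0<1-\kappa<m$, we obtain $0<f(w_{k+1})\le mf(v_k)$. Concavity gives
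$$f(v_k)\le(1+\alpha)f(w_k)-\alpha f(w_{k-1}).$$
So the numbers $z_l=f(w_{j+1+l})$ contradict Lemma 2.2, and (13) is proved.

By (a), $k\|d_k\|\to0$ in every infinite run. Hence $\bar\alpha_k=\alpha$ eventually, and (13) gives R-linear convergence.

For uniformity, let $w_0=w_1$ and $j_i=1+i(2N+2)$. If $E_{j_i}\le(1-\epsilon)^iE_1$, then for $j_i\le k\le j_{i+1}$,
$$k^2\|d_k\|^2\le C(i+1)^2(1-\epsilon)^i\|w_1\|^2 .$$
When $\|w_1\|$ is small, the right side is at most $1$ for all $i$. Then $\bar\alpha_k=\alpha$ on this block, and (13) continues the induction. ∎

**Theorem 3.7.** *Suppose that (A1)–(A3) hold and $\alpha<\alpha_*$. There are $y\ne0$ and $c>0$ such that, for all small $r>0$, every run from $w_0=w_1=w^*+ry$ satisfies*
$$\|w_k-w^*\|\ge\tfrac12\|w_1-w^*\|\qquad\text{for } 1\le k\le c\log(1/r),$$
*and does not stop in this range. In particular, no rule is uniformly linear.*

*Proof.* Take $(\theta,x)\in\Sigma$ with $\kappa(\theta,x)<t^2$, and put $g=\nabla q_\theta(x)\neq0$. We work at scale $r$ with the norm
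$$|z|=|\langle g,z\rangle|+\epsilon\|z\|.$$
Choose $\epsilon>0$ small, and then shrink the ball $B$ of Lemma 3.4, making its radius at most $1/3$. By Remark 2 we can arrange that $|e_\theta|\le t^2$ and $\|\nabla\psi_\theta-g\|\le\epsilon$ on $B$ for all small $r$. Then $\ell=\psi_\theta$ is 1-Lipschitz on $B$ for $|\cdot|$. Also $|s_k|\le t^2\ell(v_k)$ whenever $v_k\in B$ and $\theta_k=\theta$.

Choose $y$ near $x$ with $q_\theta(y)>0$. For small $r$ we have $\theta_1=\theta$ and $D_1\le Cq_\theta(y)$. So if $y$ is close enough to $x$, Lemma 3.4(iii) keeps $w_k$ and $v_k$ in $B$ as long as $\theta_1=\dots=\theta_{k-1}=\theta$. For such $k$, repeated use of Lemma 2.3, starting from $d_1=0$, gives
$$\psi_\theta(v_k)\ge\tfrac12(1-t)^{k-1}\psi_\theta(y).$$
By Lemma 3.4(i), $\theta_k=\theta$ whenever the right side exceeds $Cr$. Hence the iterates remain in $B$ for at least $c\log(1/r)$ steps. All norms in $B$ lie in $[2/3,4/3]$, which proves the theorem. ∎

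Theorem 3.7 produces one long delay. We next show that the delays can recur along the whole run, and that this persists under perturbations of the mapping and of the start. Let
$$A_0=\operatorname{diag}(aI_{n_1},bI_{n_2}),\qquad n_1,n_2\ge1,\qquad 0<a<1<b<1/\zeta,\qquad 2a+b\le2,$$
and put
$$\bar\eta=\frac{\zeta(1-\zeta)}{(1-\zeta)^2+\zeta^2(1-a)(b-1)},\qquad \nu=\gamma\bar\eta\,a(1-\zeta a),\qquad \xi=\gamma\bar\eta\,b(1-\zeta b).$$
For $A_0$, Lemma 3.1 gives $\kappa\equiv\kappa_0:=2\gamma(a+b-1)$ on $\Sigma$. If $\|A-A_0\|$ is small, then $\zeta\|A\|<1$, the matrix $I-A$ is invertible, and by compactness $\kappa$ is uniformly close to $\kappa_0$ on $\Sigma$. So the conditions on $A$ in (A2) and (A3) hold.

**Theorem 3.8.** *Suppose that (5) holds and that*
$$\kappa_0<t^2,\qquad \xi<1-\alpha,\qquad (1+\alpha)\nu<(1-3\alpha)\xi. \tag{14}$$
*There is $\epsilon>0$ with the following property. Let $T$ satisfy (A1) and be $C^1$ near $w^*$, with $\|T'(w^*)-A_0\|<\epsilon$. Then there is an open set of starting pairs, containing pairs with $w_0=w_1$, from which every run is infinite and satisfies*
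$$e^{-C\sqrt k}\le\|w_k-w^*\|\le e^{-c\sqrt k}\qquad\text{for all large } k .$$

*Proof.* The upper bound follows from Theorem 3.6(a). We prove the lower bound in four parts.

*Part 1: estimates for one step.* For $v=(v',v'')\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ put
$$Y(v)=a\sqrt{1-a}\,\|v'\|,\qquad X(v)=b\sqrt{b-1}\,\|v''\|,\qquad |v|=X(v)+Y(v).$$
When $T=A_0$, we have $\psi_1=Y^2-X^2$ and $h_1(v)=(a(1-a)v',-b(b-1)v'')$. Expanding both sides shows that
$$2(a+b-1)\|h_1\|^2-|v|\,|h_1|=(Y-X)\big[(1-a)(a+2b-2)Y+(b-1)(2-2a-b)X\big].$$
Hence $|v|\,|e_1(v)|\le\kappa_0$ wherever $X\le Y$ and $v\neq0$.

For the given $T$, there is a ball $U\subseteq\Omega$ about $0$ on which $h_\theta(v)$ differs from its value for $A_0$ by $O(\epsilon|v|)$, and
$$\psi_1=Y^2-X^2+Q,\qquad Q=O(\epsilon|v|^2),\qquad \nabla Q=O(\epsilon|v|).$$
The implied constants do not depend on $T$. By (6), runs starting close enough to $0$ keep $w_k$, $v_k$ and $v_k+s_k$ in $U$. The function $Q/|v|$ is $O(\epsilon)$-Lipschitz. So for a suitable $C_0$,
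$$\ell(v)=\frac{\psi_1(v)}{(1+C_0\epsilon)|v|}=Y(v)-X(v)+O(\epsilon|v|),\qquad \ell(0)=0,$$
is 1-Lipschitz on $U$ for $|\cdot|$.

If $\theta_k=1$, then $\psi_1(v_k)>0$, so $X(v_k)\le Y(v_k)+O(\epsilon|v_k|)$. For small $\epsilon$ it follows that
$$|s_k|\le(\kappa_0+O(\epsilon))\,\ell(v_k)\le t^2\ell(v_k), \tag{15}$$
$$X(w_{k+1})\ge X(v_k)+\gamma\eta_k\big(b(b-1)X(v_k)-C\epsilon|v_k|\big). \tag{16}$$
If $\theta_k\ne1$, then (3) gives $\ell(v_k)\le C|v_k|^2$.

*Part 2: a long sequence of unit steps.* Put
$$\chi_k=\max\{0,X(w_{k-1})-X(w_k)\},\qquad G_k=X(w_k)-\frac{\alpha}{1-\alpha}\chi_k,$$
$$c_0=\frac14\min\Big\{\xi-\nu,\ 1-\frac{\xi}{1-\alpha}\Big\}.$$
By (14), $0<c_0<1/4$. Call an index $j$ *good* if
$$|d_j|<\omega\ell(w_j)\qquad\text{and}\qquad\min\{\ell(w_j),G_j\}>c_0|w_j| .$$
The small pairs $(w_0,w_1)$ for which the index $1$ is good form an open set. It contains the small pairs with $w_0=w_1\ne0$ and $Y(w_1)=2X(w_1)$.

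Let $j$ be good and put $R=|w_j|$. By (6), $R$ is small and $|v_k|\le C_1R$ for $k\ge j$, with $C_1$ independent of $T$. The triangle inequality gives
$$X(v_k)\ge X(w_k)-\alpha\chi_k\ge G_k .$$
Suppose that $G_k\ge c_0R$ and $\theta_k=1$. Then the run does not stop at $k$, and for small $\epsilon$, (16) gives $X(w_{k+1})\ge X(v_k)$. Hence $\chi_{k+1}\le\alpha\chi_k$, and
$$G_{k+1}\ge X(w_k)-\frac{\chi_{k+1}}{1-\alpha}\ge G_k .$$
Since an infinite run tends to $0$, there is a first $J\ge j$ with $\theta_J\ne1$, and
$$|w_k|\ge c_0R,\qquad |v_k|\ge c_0R\qquad(j\le k\le J). \tag{17}$$
By (15) and Lemma 2.3, we have $|d_J|\le\omega\ell(w_J)$ and
$$(1-t)^{J-j}c_0R\le\ell(w_J)\le2\ell(v_J)\le CR^2 .$$
Thus $J-j\ge c\log(1/R)$ and $|d_J|=O(R^2)$.

*Part 3: the index $J+1$ is good.* Put $R'=|v_J|\ge c_0R$, and let $\approx$ denote equality up to $O((\epsilon+R)R')$. Part 2 gives $w_J\approx v_J$ and $X(v_J)\approx Y(v_J)\approx R'/2$.

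When $T=A_0$ and $X(v)=Y(v)$, direct calculation gives
$$\psi_\zeta(v)=(1-\zeta)\|A_0v\|^2,\qquad \|h_\zeta(v)\|^2=\big((1-\zeta)^2+\zeta^2(1-a)(b-1)\big)\|A_0v\|^2 .$$
Therefore $\theta_J=\zeta$, the run does not stop, and $s_J\approx-(\nu v_J',\xi v_J'')$. Consequently,
$$\ell(w_{J+1})\approx(\xi-\nu)\frac{R'}2,\qquad |d_{J+1}|\approx(\xi+\nu)\frac{R'}2,$$
$$G_{J+1}\approx\Big(1-\frac\xi{1-\alpha}\Big)\frac{R'}2,\qquad |w_{J+1}|\approx(2-\xi-\nu)\frac{R'}2 .$$
The last inequality in (14) is equivalent to $\xi+\nu<\omega(\xi-\nu)$. So for small $\epsilon$ and $R$ the index $J+1$ is good, and $|w_{J+1}|\ge G_{J+1}\ge c_0R'\ge c_0^2R$.

*Part 4: counting iterations.* Let $1=j_0<j_1<\cdots$ be the good indices obtained in this way, and put $\Lambda_i=\log(1/|w_{j_i}|)\ge1$. We have shown that $\Lambda_{i+1}\le\Lambda_i+C$ and $j_{i+1}-j_i\ge c\Lambda_i$. Hence $\Lambda_{i+1}^2-\Lambda_i^2\le C(j_{i+1}-j_i)$, and so $\Lambda_i^2\le\Lambda_0^2+Cj_i$. The lower bound now follows from (17). ∎

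## 4. Numerical example

The numbers in this section come from the formulas above, not from simulation. Take $\zeta=0.7$ as in [4], $\gamma=1$, any $\sigma>0$, any $n\ge2$, and
$$A_0=\operatorname{diag}\Big(\frac1{18},\frac76,\dots,\frac76\Big).$$
Then $\kappa_0=4/9$, so the threshold of $A_0$ is $\alpha_*=1/5$. Also $\xi=0.268\ldots$ and $\nu/\xi=173/693<1/3$, so (5) and (14) hold for every $\alpha<1/5$. The form $q_1$ is nondegenerate and has exactly one positive eigenvalue.

Fix $\alpha\ne1/5$. Let $T$ satisfy (A1), with $T'$ Lipschitz near $w^*$ and $T'(w^*)$ sufficiently close to $A_0$, depending on $\alpha$. The Jacobian need not be symmetric. Theorems 3.6 and 3.8 give the following counts.

| Cap | Choice of $\alpha_k$ | Starting pairs | Iterations to reach distance $\varepsilon$ |
|---|---|---|---|
| $0<\alpha<1/5$ | every admissible choice | a nonempty open set | $\Theta(\log^2(1/\varepsilon))$ |
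| $1/5<\alpha<1/3$ | $\alpha_k=\bar\alpha_k$ | all | $O(\log(1/\varepsilon))$ |
| $1/5<\alpha<1$ | rule (12) | all | $O(\log(1/\varepsilon))$ |

On that open set of starts, the rule $\alpha_k=\bar\alpha_k$ with $\alpha=0.3$ is therefore faster than the method without inertia by a factor that tends to infinity as $\varepsilon\to0$.

### 4.1. Application to symmetric Jacobians

For symmetric Jacobians, as in strongly convex minimization, a sufficient cap can be read from the condition number.

**Corollary 4.1.** *Let $K>\max\{1,2\gamma\}$ and*
$$\alpha(K)=\frac{\sqrt K-\sqrt{2\gamma}}{\sqrt K+\sqrt{2\gamma}} .$$
*If $\alpha\ge\alpha(K)$, then rule (12) is uniformly linear for every $T$ satisfying (A1)–(A2) whose Jacobian $A$ is symmetric with condition number at most $K$. If $\alpha<\alpha(K)$, there is a linear $T$ of this kind on $\mathbb R^2$ for which no rule is uniformly linear.*

*Proof.* In the first case, Lemma 3.1 gives $\kappa_*>2\gamma/K\ge t^2$, so Theorem 3.6(b) applies. In the second case, take $T(w)=\operatorname{diag}(b/K,b)\,w$. As $b\downarrow1$, we have $\kappa_*=2\gamma(b/K+b-1)\to2\gamma/K<t^2$, so Theorem 3.7 applies. ∎

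For $\gamma=1$, the cap $\alpha=0.8$ used in [4] equals $\alpha(162)$.

## Conclusion

Under (A1)–(A3), the method of [4] admits a uniformly linear inertial rule when $\alpha>\alpha_*$ and admits none when $\alpha<\alpha_*$. Inertia helps by carrying the iterates through the cones on which the projection step vanishes.

Several cases remain open. We do not decide $\alpha=\alpha_*$, and we do not treat resonant Jacobians, boundary solutions or mappings that are nonsmooth at the solution. Rule (12) needs bounds on $\mu$, $L$ and $\kappa_*$. The simpler rule $\alpha_k=\bar\alpha_k$ is proved to converge linearly only under the additional hypotheses of Theorem 3.6(c).
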